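\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Lap}{\widetilde{\mathcal L}}
\newcommand{\W}{\mathcal W}

\title{Framelet Message Passing, One Frequency at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Framelet message passing is a graph convolution designed to resist
oversmoothing. Its main guarantee, due to Liu, Zhou, Zhang and Wang, says that a
linear layer with positive semi-definite weights multiplies the Dirichlet energy
by a factor between $1$ and $(1+M\sqrt{KJ+1})^2$. Here $M$ bounds the traces of
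the weights, and there are $K$ high passes at $J$ levels. We prove this theorem
and its continuous counterpart together in a few lines, by following one graph
frequency at a time. No trace inequality, cross-term estimate or differential
inequality is needed. The argument also gives the optimal constants and
stability under feature perturbations. The lower bounds depend on a sign
condition that the original proof uses without stating it and that both of the
original framelet examples satisfy. We show that it is necessary and sufficient.
\end{abstract}

\tableofcontents

\section{Introduction}
Deep graph neural networks tend to make the features of adjacent nodes alike
\citep{li2018,oono2020}. This effect, called oversmoothing, is commonly measured
by the decay of the Dirichlet energy \citep{cai2020}. To counter it,
\citet{liu2023} introduced framelet message passing (FMP), which adds weighted
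low-pass and high-pass framelet coefficients to the current features. Their main
theorem bounds the energy after a linear FMP layer from both sides. Its proof
expands the energy of a sum and estimates the resulting terms with a trace
inequality for products of positive semi-definite matrices. A second proof,
through a differential inequality, treats the continuous model.

This work passes to the eigenbasis of the Laplacian before computing any energy.
At each frequency the layer is then a matrix $I+S$ and the continuous model is
$e^{tS}$, so everything follows from the eigenvalues of $S$. The change of basis
is a standard tool, used for related models by \citet{digiovanni2023} and
\citet{han2022}. Applied to FMP, it has three consequences.

First, \textbf{one short argument proves all four energy bounds}: upper and
lower, discrete and continuous, with the original constants. It uses only the
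spectral theorem and the triangle and Cauchy--Schwarz inequalities.

Second, \textbf{it settles exactly when the bounds hold}. The upper bounds hold
for every tight system. The lower bounds hold if and only if the summed frequency
response of each pass is nonnegative at the positive eigenvalues. The original
statement omits this condition, and without it a single layer can remove all the
energy. Our proof thus covers every graph and framelet system for which the
theorem is true.

Third, \textbf{stability follows from the same matrices}, also when the layer
has an activation function.

Sections~\ref{sec:energy} and~\ref{sec:fmp} fix the notation and the model.
Section~\ref{sec:main} proves the energy bounds and their optimal form, and
Section~\ref{sec:stability} derives stability. Earlier work is discussed in
Section~\ref{sec:related}, and Section~\ref{sec:conclusion} concludes.

\section{Dirichlet Energy of Graph Signals}
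\label{sec:energy}
Consider an undirected graph on $N$ nodes with nonnegative adjacency matrix $A$
and degree matrix $D$. Its normalized Laplacian is
\[
\Lap=(D+I)^{-1/2}(D-A)(D+I)^{-1/2}.
\]
This matrix is symmetric, and its spectrum lies in $[0,2]$ because
$0\preceq D-A\preceq 2D$. Write
$\Lap=\sum_{\ell=1}^N\lambda_\ell u_\ell u_\ell^\top$ with $u_1,\dots,u_N$ real
and orthonormal, and let $\lambda_{\max}$ be the largest eigenvalue.

For a feature matrix $X\in\R^{N\times d}$, the row $u_\ell^\top X$ is the
component of $X$ at frequency $\lambda_\ell$. The Dirichlet energy and the
Frobenius norm of $X$ are given by
\begin{equation}\label{eq:parseval}
E(X):=\tr(X^\top\Lap X)=\sum_{\ell=1}^N\lambda_\ell\,\|u_\ell^\top X\|^2,
\qquad
\|X\|_F^2=\sum_{\ell=1}^N\|u_\ell^\top X\|^2 .
\end{equation}
Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm
of a matrix. Positive semi-definite matrices are symmetric, as in
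\citet{liu2023}.

\section{Framelet Transforms and Message Passing}
\label{sec:fmp}

\subsection{Framelet Transforms}
An undecimated framelet system \citep{dong2017,zheng2022} with generators
$\alpha,\beta^{(1)},\dots,\beta^{(K)}$ and $J$ levels provides $KJ+1$ transforms
$\W_{0,J}=w_0(\Lap)$ and $\W_{r,l}=w_{r,l}(\Lap)$, where
\[
w_0(\lambda)=\widehat\alpha(\lambda/2),\qquad
w_{r,l}(\lambda)=\widehat{\beta^{(r)}}(\lambda/2^{l+s}),
\qquad 1\le r\le K,\quad 1\le l\le J.
\]
The offset $s\in\{0,1\}$ accommodates both conventions of \citet{liu2023}, who
use $s=0$ for the framelets and $s=1$ for the transforms. Our proofs do not
depend on it. As in their proofs, the transforms are exact, real, and
\emph{tight}, meaning that
$\|\W_{0,J}f\|^2+\sum_{r,l}\|\W_{r,l}f\|^2=\|f\|^2$ for all $f\in\R^N$. Of this
identity we need only the inequality obtained from $f=u_\ell$:
\begin{equation}\label{eq:tight}
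w_0(\lambda_\ell)^2+\sum_{r=1}^K\sum_{l=1}^J w_{r,l}(\lambda_\ell)^2\le 1 .
\end{equation}

The summed responses of the passes are $h_0=w_0$ and $h_r=\sum_{l=1}^Jw_{r,l}$
for $r\ge1$. The \emph{sign condition} is
\begin{equation}\label{eq:sign}
h_r(\lambda_\ell)\ge0
\qquad\text{for } r=0,\dots,K \text{ and all }\lambda_\ell>0 .
\tag{P}
\end{equation}
Both examples in \citet[Section~4]{liu2023} satisfy \eqref{eq:sign} on every
graph, since their generators have nonnegative Fourier transforms on $[0,1]$. In
the Haar-type example these are $\sin(\xi/2)/(\xi/2)$ and a square root. In the
example with two high passes, each value is $0$, $1$, or a product of sines and
cosines of angles in $[0,\pi/2]$.

\subsection{Discrete and Continuous Message Passing}
Given weights $\Theta_0,\dots,\Theta_K\in\R^{d\times d}$, the aggregated message
is
\begin{equation}\label{eq:message}
F(X)=\W_{0,J}X\Theta_0+\sum_{r=1}^K\sum_{l=1}^J\W_{r,l}X\Theta_r
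=\sum_{r=0}^K h_r(\Lap)\,X\,\Theta_r .
\end{equation}
The energy theorems concern the linear layer and the continuous flow,
\begin{align}
X^{(t)}&=X^{(t-1)}+F\bigl(X^{(t-1)}\bigr), && t=1,2,\dots,\label{eq:layer}\\
\frac{\mathrm d}{\mathrm dt}X(t)&=F\bigl(X(t)\bigr), && t\ge0 .\label{eq:flow}
\end{align}
The initial features are arbitrary. In particular, they may be the output of a
multilayer perceptron.

\section{Energy Bounds for Framelet Message Passing}
\label{sec:main}
The following statement combines the two theorems of
\citet[Section~6]{liu2023}, with the sign condition made explicit.

\begin{theorem}[Energy bounds]\label{thm:main}
Let each $\Theta_r$ be positive semi-definite with $\tr\Theta_r\le M$, and put
$\kappa=M\sqrt{KJ+1}$. Then the layer \eqref{eq:layer} and the flow
\eqref{eq:flow} satisfy
\[
E\bigl(X^{(t)}\bigr)\le(1+\kappa)^2E\bigl(X^{(t-1)}\bigr),
\qquad
E\bigl(X(t)\bigr)\le e^{2\kappa t}E\bigl(X(0)\bigr).
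\]
Under \eqref{eq:sign} they also satisfy
\[
E\bigl(X^{(t)}\bigr)\ge E\bigl(X^{(t-1)}\bigr),
\qquad
E\bigl(X(t)\bigr)\ge E\bigl(X(0)\bigr).
\]
\end{theorem}

\begin{proof}
Since $u_\ell^\top h_r(\Lap)=h_r(\lambda_\ell)u_\ell^\top$, we have
\begin{equation}\label{eq:mode}
u_\ell^\top F(X)=(u_\ell^\top X)\,S_\ell,
\qquad\text{where}\quad S_\ell=\sum_{r=0}^K h_r(\lambda_\ell)\,\Theta_r .
\end{equation}
So the layer multiplies the row $u_\ell^\top X$ by $I+S_\ell$, and the flow
multiplies it by $e^{tS_\ell}$. By \eqref{eq:parseval}, it suffices to bound how
these two matrices change lengths when $\lambda_\ell>0$.

As $\|\Theta_r\|\le\tr\Theta_r\le M$, Cauchy--Schwarz and \eqref{eq:tight} give
\[
\|S_\ell\|\le
M\Bigl(|w_0(\lambda_\ell)|+\sum_{r,l}|w_{r,l}(\lambda_\ell)|\Bigr)\le\kappa .
\]
Hence the two matrices stretch a row by at most $1+\kappa$ and $e^{\kappa t}$,
respectively. Under \eqref{eq:sign}, $S_\ell$ is positive semi-definite. Both
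matrices are then symmetric with all eigenvalues at least $1$, so they shorten
no row.
\end{proof}

\begin{remark}
The weights need not commute with each other. The upper bounds use only
$\|\Theta_r\|\le M$, so they hold for all weights of that norm, symmetric or not.
\end{remark}

The main theorem is now proved. The rest of this section shows that
\eqref{eq:sign} cannot be weakened, and finds the best constants.

\begin{proposition}[Optimality]\label{prop:sharp}
Fix $M>0$, $d\ge1$, a graph with at least one edge, and the transforms. Call
weights admissible if they satisfy the hypothesis of Theorem~\ref{thm:main}.
\begin{enumerate}
\item[1)] If \eqref{eq:sign} fails, then both lower bounds fail for some
admissible weights and some input.
\item[2)] If \eqref{eq:sign} holds, then the smallest nonnegative number that can
replace $\kappa$ in either upper bound, for all admissible weights and all
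inputs, is
\[
\kappa_*=M\max_{\lambda_\ell>0}\sum_{r=0}^K h_r(\lambda_\ell).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Take a unit vector $v\in\R^d$ and an index $\ell$ with $\lambda_\ell>0$. Let
$X=u_\ell v^\top$ and $\Theta_r=\theta_r vv^\top$ with $0\le\theta_r\le M$. These
weights are admissible, $E(X)=\lambda_\ell>0$, and $F(X)=cX$ with
$c=\sum_r\theta_rh_r(\lambda_\ell)$. The layer and the flow therefore multiply
the energy by exactly $(1+c)^2$ and $e^{2ct}$.

For 1), choose $r$ and $\ell$ with $h_r(\lambda_\ell)<0$. Take this $\theta_r$
small and positive and the others zero. Then $-1<c<0$, so both factors are less
than $1$ for $t>0$.

For 2), condition \eqref{eq:sign} gives $\|S_\ell\|\le\kappa_*$ whenever
$\lambda_\ell>0$, so the proof of Theorem~\ref{thm:main} works with $\kappa_*$.
Choosing a maximizing $\ell$ and all $\theta_r=M$ gives $c=\kappa_*$.
\end{proof}

Condition \eqref{eq:sign} does not follow from tightness and the refinement
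equations, even with the usual normalization $\widehat\alpha(0)=1$.

\begin{example}[Oversmoothing in one layer]\label{ex:collapse}
Start from the system with two high passes in \citet[Example~2]{liu2023}. On
$[0,1/4]$ it has $\widehat\alpha=1$ and
$\widehat{\beta^{(1)}}=\widehat{\beta^{(2)}}=0$. Translate every generator and
every filter $a,b^{(1)},b^{(2)}$ by two units, which multiplies its Fourier
transform or series by $e^{-4\pi i\xi}$. The refinement equations
\[
\widehat\alpha(2\xi)=\widehat a(\xi)\widehat\alpha(\xi),\qquad
\widehat{\beta^{(r)}}(2\xi)=\widehat{b^{(r)}}(\xi)\widehat\alpha(\xi)
\]
still hold, because both sides gain the factor $e^{-8\pi i\xi}$. All moduli are
unchanged, and so is $\widehat\alpha(0)=1$.

Take two nodes joined by an edge of weight $1/3$. Then
$\Lap=\frac14\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$ has
eigenvalues $0$ and $1/2$. For every $J$ and either value of $s$, all high-pass
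transforms vanish, while $w_0(0)=1$ and $w_0(1/2)=-1$. Thus $\W_{0,J}$ swaps the
two nodes, and the transforms are real and tight. With $d=1$ and all
$\Theta_r=1$, the layer sends $(x_1,x_2)^\top$ to $(x_1+x_2,\,x_1+x_2)^\top$,
which has zero energy for every input.
\end{example}

\section{Stability under Feature Perturbations}
\label{sec:stability}
We now allow arbitrary weights and an entrywise $1$-Lipschitz activation
$\sigma$, such as ReLU:
\begin{equation}\label{eq:relu}
X^{(t)}=X^{(t-1)}+\sigma\bigl(F(X^{(t-1)})\bigr).
\end{equation}
\citet[Section~7]{liu2023} give a stability constant that does not depend on $J$.
For this they use the continuous differentiability of $\widehat\alpha$ and the
two-scale identity
\begin{equation}\label{eq:twoscale}
\sum_{r=1}^K\bigl|\widehat{\beta^{(r)}}(\xi)\bigr|^2
=|\widehat\alpha(\xi/2)|^2-|\widehat\alpha(\xi)|^2
\end{equation}
at the sampled points $\xi=\lambda_\ell/2^{l+s}$, $1\le l\le J$. Only the last
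assertion below needs assumptions of this kind, and its proof follows their idea
of summing a geometric series over the levels.

\begin{theorem}[Stability]\label{thm:stability}
Suppose $\|\Theta_r\|\le M$ for all $r$, and put
$\tau=\max_\ell\sum_{r=0}^K|h_r(\lambda_\ell)|$. Any two solutions $X,Y$ of
\eqref{eq:relu}, respectively of \eqref{eq:flow}, satisfy
\begin{align*}
\|X^{(t)}-Y^{(t)}\|_F&\le(1+M\tau)^t\,\|X^{(0)}-Y^{(0)}\|_F,\\
\|X(t)-Y(t)\|_F&\le e^{M\tau t}\,\|X(0)-Y(0)\|_F .
\end{align*}
Here $\tau\le\sqrt{KJ+1}$. If \eqref{eq:twoscale} holds and $|\widehat\alpha|^2$
is $B$-Lipschitz on $[0,1]$, then also $\tau\le1+2\sqrt{KB\lambda_{\max}}$.
\end{theorem}

\begin{proof}
Identity \eqref{eq:mode} holds for all weights, and $\|S_\ell\|\le M\tau$. By
\eqref{eq:parseval}, the linear map $F$ has norm at most $M\tau$ with respect to
$\|\cdot\|_F$. Hence $X\mapsto X+\sigma(F(X))$ is $(1+M\tau)$-Lipschitz and
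$e^{tF}$ has norm at most $e^{M\tau t}$. This gives both estimates. The bound
$\tau\le\sqrt{KJ+1}$ follows from \eqref{eq:tight} by Cauchy--Schwarz.

Under the additional assumptions,
$\sum_rw_{r,l}(\lambda_\ell)^2\le B\lambda_{\max}2^{-l-1}$ for each $l$ and
$\ell$. Using $|w_0(\lambda_\ell)|\le1$ and Cauchy--Schwarz in $r$, we get
\[
\tau\le1+\sqrt{KB\lambda_{\max}}\,\sum_{l\ge1}2^{-(l+1)/2}
\le1+2\sqrt{KB\lambda_{\max}} .\qedhere
\]
\end{proof}

\begin{remark}
The original per-layer constant has the form $1+4C\sqrt{\lambda_{\max}}\,M$ with
$C$ unspecified. On a graph with an edge, Theorem~\ref{thm:stability} gives it
with $C=\max\{\lambda_{\max}^{-1/2},\sqrt{KB}\}$. If the graph is simple and
unweighted with an edge $\{i,j\}$, then $(D+I)^{1/2}(e_i-e_j)$ has Rayleigh
quotient $1$, so $\lambda_{\max}\ge1$ and $C=\max\{1,\sqrt{KB}\}$ suffices. For
weighted graphs $C$ must depend on the graph. Indeed, let $\widehat\alpha(0)=1$,
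$d=1$, $\Theta_0=1$ and $\Theta_r=0$ for $r\ge1$. The ReLU layer then fixes $0$
and doubles $(D+I)^{1/2}\mathbf 1$, however small $\lambda_{\max}$ is.
\end{remark}

\section{Related Work}
\label{sec:related}

\subsection{Energy Estimates for Framelet Networks}
The model, the bounds of Theorem~\ref{thm:main} and the Cauchy--Schwarz step that
produces $\sqrt{KJ+1}$ are due to \citet{liu2023}. Their proof is the only
earlier one we know, and all our references to it are to the arXiv version. With
$Z=F(X)$, it starts from
\[
E(X+Z)=E(X)+E(Z)+2\tr(X^\top\Lap Z).
\]
It bounds $E(Z)$ and the cross term separately, each through a quoted trace
inequality for products of positive semi-definite matrices. It then asserts that
the cross term is nonnegative. That step needs \eqref{eq:sign}: in
Example~\ref{ex:collapse}, $\tr(X^\top\Lap Z)=-E(X)$. For the flow, a further
proof differentiates the energy and integrates a differential inequality. In our
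proof, one estimate of $\|S_\ell\|$ replaces the expansion, the trace inequality
and its two applications, and the flow needs no separate argument.

\citet{chen2023} use the conservation of Dirichlet energy under framelet
decomposition to design an energy-enhancing convolution. \citet{jiang2024} rely
on the same conservation property to bound the energy of a scattering network.
The present proof does not use it.

\subsection{Frequency-wise Analysis of Graph Convolutions}
We claim no novelty for identity \eqref{eq:mode}. A multichannel spectral
convolution acts by one matrix at each frequency; this goes back to
\citet{bruna2014} and is developed by \citet{roth2025}. The same decoupling
underlies the master stability function of \citet{pecora1998}, which
\citet{zhu2026} apply to oversmoothing.

\citet{cai2020} estimate the Dirichlet energy of a graph convolutional network in
the Laplacian eigenbasis. The closest works in method are \citet{digiovanni2023},
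who analyze residual convolutions with symmetric weights through the spectra of
the Laplacian and the weights, and \citet{han2022}, who carry that analysis to
framelet convolutions with a reconstruction step. Both study which frequencies
dominate at large depth. Our contribution is to observe that this viewpoint
alone proves the FMP energy bounds, and to determine their exact hypothesis and
constants.

\section{Conclusion}
\label{sec:conclusion}
At each graph frequency, linear framelet message passing is governed by a single
$d\times d$ matrix. The norm of that matrix gives the upper energy bounds and
stability, and its positivity gives the lower energy bounds. Tightness controls
the norm but not the sign, so a framelet system meant to guarantee non-decreasing
energy must also satisfy \eqref{eq:sign}.

\end{document}
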